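# Stochastic Non-preemptive Co-flow Scheduling without Variance Bounds: A Near-Optimal Online Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A co-flow is a set of data transfers among $m$ servers, and it ends when its last transfer ends. We study non-preemptive scheduling of co-flows whose flow sizes are independent, with known and finitely supported distributions. The objective is the expected weighted completion time. We give a polynomial-time policy that costs $\tilde O(\sqrt m)$ times as much as the best adaptive policy, however variable the sizes are. The policy works online, and every online policy has ratio $\Omega(\sqrt m)$. This determines the competitive ratio up to polylogarithmic factors. If the squared coefficients of variation are at most a known $\Delta$, the ratio is also $\tilde O(1+(m\Delta)^{1/3})$. The previous bound for constant $\Delta$ was $O(m^{3/2}\log m)$, offline. We also show that the offline optimum is NP-hard to approximate within $2^{\log^{1-\varepsilon}m}$ for every fixed $\varepsilon>0$, even when $\Delta\le m^{-1/10}$.

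## I. Introduction

In a data-parallel computation, a stage often cannot begin until a whole set of transfers has arrived. The co-flow model [2] describes this situation. Each transfer occupies a source port and a sink port, and the scheduler is charged for the time at which the last transfer of each set ends.

Mao, Aggarwal, and Chiang [1] introduced the version in which sizes are random and transfers cannot be interrupted. For $m$ servers and squared coefficients of variation at most $\Delta$, they give an offline ratio of
$$(2\log m+1)(1+\sqrt m\,\Delta)(1+m\Delta)(2+\Delta).$$
We know of no later improvement for random sizes. With deterministic sizes a constant ratio is possible [7]. It is therefore natural to ask whether randomness forces a dependence on $\Delta$, on $m$, or on both. We show that the dependence on $\Delta$ can be removed, while a large dependence on $m$ is unavoidable.

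We measure a co-flow by the expected maximum of the completion times of its flows. This is the quantity bounded in the proofs of [1]. The problem formulation in [1] uses the maximum of the expectations, a different objective that we do not treat.

The main difficulty is that rare delays compound. A co-flow that uses many ports is likely to find one of them blocked by an unusually long transfer. While it waits, new transfers start on its other ports, and one of those may be longer still. Slowing the schedule by a factor $A$ reduces the loss in each such step to about $m/A$. To reach a ratio near $\sqrt m$, the policy must pay this loss only once. We achieve this with a linear program indexed by time and by the accumulated risk of a long transfer. Its rounding admits flows in levels, so that almost all flows endangered by one level are admitted in the level before it.

Our contributions are the following. All of them concern independent sizes with known distributions.

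1. We give a polynomial-time online policy with ratio $\tilde O(\min\{\sqrt m,\,1+(m\Delta)^{1/3}\})$ against the best offline adaptive policy (Theorem 1). The hidden factor is a fixed power of $\log m$, which we have not optimized.
2. Every online policy, even with randomization and unlimited computation, has ratio $\Omega((m\min\{m,\Delta\})^{1/4})$ (Theorem 2). Without a variance bound, the optimal competitive ratio is therefore $\tilde\Theta(\sqrt m)$.
3. The offline optimum is NP-hard to approximate within $2^{\log^{1-\varepsilon}m}$, even with zero release times, two-point distributions, and $\Delta\le m^{-1/10}$ (Theorem 3).

Section II reviews earlier work, and Section III defines the problem. Section IV presents the policy, which Section V analyzes. Section VI proves the lower bounds, and Section VII concludes.

## II. Related Work

### A. Co-flow scheduling

Constant ratios for preemptive co-flows of known size appear in [3], [4], with recent improvements in [5]. Khuller et al. [6] give a constant online ratio. Lindermayr, Liu, and Megow [7] give a logarithmic ratio for preemptive scheduling with unknown sizes. Their results also give a constant ratio for non-preemptive scheduling with known sizes. Neither result covers a transfer that has unknown size and cannot be interrupted.

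### B. Stochastic scheduling on parallel machines

Linear programming bounds on adaptive policies were developed in [8] and, in time-indexed form, in [9]. Our online model follows [10]. The guarantees in these papers depend on $\Delta$. Guarantees free of $\Delta$ are known for identical machines with unit weights [11], with stronger results for Bernoulli jobs [12], [13]. Moseley et al. [14] prove that computing the exact optimum on identical machines is #P-hard.

### C. Techniques used here

Geometric rounds are standard in min-sum scheduling [15]. Gandhi et al. [16] delay transfers according to a linear program and then start them greedily. Kleinberg, Rabani, and Tardos [17] split a random size into a truncated part and an exceptional part. Constraint (3) below is the truncated-mean bound of Dean, Goemans, and Vondrák [18]. Our hardness proof starts from a theorem of Dinur and Safra [19].

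## III. Problem Formulation

Each of the $m$ servers has a source port and a sink port. A flow $f$ joins one source port to one sink port. We write $f=\{u,v\}$ and $v\in f$. Once started, $f$ occupies both ports for $S_f\ge0$ units of continuous time.

**Definition 1.** Co-flow $k$ consists of a weight $w_k>0$, a release time $r_k\ge0$, and a set $\mathcal T_k$ of flows, at most one for each pair of ports. Its flows cannot start before $r_k$. Its completion time is $C_k=\max_{f\in\mathcal T_k}C_f$, where $C_f$ is the time at which $f$ ends.

The sizes $S_f$ are independent. Their distributions have finite support and are given explicitly, and all data are rational. The policy knows a bound $\Delta$ with $\operatorname{Var}S_f\le\Delta(\mathbb ES_f)^2$, where $\Delta=\infty$ means that there is no bound. We discard co-flows whose release time and sizes are all zero.

A policy learns a size only by running the flow. It may idle and may randomize. An *online* policy learns of co-flow $k$, including its distributions, at time $r_k$.

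**Definition 2.** The cost of a policy is $\sum_kw_k\mathbb EC_k$. OPT is the infimum of this cost over policies that know all co-flows and distributions in advance. A policy has ratio $\gamma$ if its cost is at most $\gamma\,\mathrm{OPT}$ on every instance.

Flows started at the same instant are ordered as the policy chose them. We repeatedly use the following consequence of the model.

> **(NA)** The start time of $f$, the list of flows started before $f$, and the sizes of those flows are jointly independent of $S_f$.

Let $\mathcal P_k$ be the set of ports used by $k$, and let $\mathcal T_{k,v}$ be its set of flows at port $v$. Then $|\mathcal T_{k,v}|\le m$ and $|\mathcal T_k|\le m^2$. The *risk* of $f$ above $x$ is
$$\phi_f(x)=\mathbb E(S_f-x)^+ .$$
Logarithms have base two, and powers of two may have negative exponents. Both $a\lesssim b$ and $a=\tilde O(b)$ mean $a\le C(\log 2m)^Cb$ for an absolute constant $C$.

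For an example, start $m$ disjoint flows, each of size $m$ with probability $1/m$ and size zero otherwise. Each port is busy for one unit of time in expectation. Yet a co-flow that needs all ports waits for time $m$ with probability at least $1-1/e$.

## IV. Proposed Algorithm

By adding unused servers, assume that $m$ is a sufficiently large power of four. Let $h$ be the power of two in $[4\log m,8\log m)$, and put $\Lambda=h^4$. We take $m$ large enough that
$$h\ge32,\qquad \Lambda^2\le\sqrt m,\qquad e^{24-h}\le m^{-4}.$$
Let $A\ge1$ be the least power of two that is at least $\min\{\sqrt m,(m\Delta)^{1/3}\}$. Then $A\le\sqrt m$.

### A. A relaxation indexed by time and risk

For a scale $t>0$ and a set of co-flows, we define a program $\mathrm{LP}(t)$. Its variables have the following meanings, for $0\le i\le h$.

- $y_g$ is the probability that flow $g$ ends by time $t$.
- $y_{g,v,i}$ is the probability that, in addition, the flows started at $v$ up to and including $g$ have total risk above $t$ at most $2^{-i}t$.
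- $z_{k,v,i}$ is the probability that this happens for every $g\in\mathcal T_{k,v}$.
- $c_k$ is the expected completion time of $k$, capped at $2mt$.

The program minimizes $\sum_kw_k(c_k-t/m)^+$ subject to the following constraints, for all applicable indices:

$$0\le c_k\le2mt,\qquad y_g=0\ \text{ if } g\in\mathcal T_k\text{ and }r_k>t,\tag{1}$$

$$0\le z_{k,v,i}\le y_{g,v,i}\le y_{g,v,0}\le y_g\le1\qquad(g\in\mathcal T_{k,v}),\tag{2}$$

$$\sum_{f\ni v}y_f\,\mathbb E\min\{S_f,t\}\le2t,\tag{3}$$

$$\sum_{f\ni v}y_{f,v,i}\,\phi_f(t)\le2^{-i}t,\tag{4}$$

$$\sum_{v\in\mathcal P_k}(1-z_{k,v,i}-c_k/t)^+\le2^{i+1}c_k/t,\tag{5}$$

$$\sum_{g=\{u,v\}\in\mathcal T_{k,v}}(z_{k,v,0}-y_{g,u,i})^+\le2^ic_k/t,\tag{6}$$

$$\sum_{v\in\mathcal P_k}\sum_{f\ni v}\phi_f(x)\,(y_{f,v,0}-z_{k,v,0}-c_k/x)^+\le2c_k .\tag{7}$$

In (7), $x$ ranges over $t,2t,4t,\dots,m^2t$. Introducing a variable for each positive part gives a linear program of polynomial size.

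### B. The policy

The policy, Risk-Indexed Co-flow Scheduling (RICS), keeps a *clock* that runs with real time except during pauses. It assigns each flow a deterministic *admission time* on this clock.

Let $T_0$ be the least power of two that is at least $\min_k\max\{r_k,\max_{f\in\mathcal T_k}\mathbb ES_f\}$. An online policy can recognize this time when it arrives. Put $\beta_j=1-j/(4h)$.

> **Algorithm 1 (RICS).** At each clock time $T=T_0,2T_0,4T_0,\dots$, begin *round $T$*.
>
> 1. Put $\sigma=T/\Lambda$ and $t=T/(\Lambda A)$. Solve $\mathrm{LP}(\sigma)$ and $\mathrm{LP}(t)$ for all co-flows with $r_k\le T$, including finished ones, using their original distributions.
> 2. From $\mathrm{LP}(\sigma)$, let $\mathcal U$ be the set of flows $g$ with $y_{g,v,\log m}\ge1/2$ for some $v\in g$.
> 3. From $\mathrm{LP}(t)$, form *levels* $\mathcal N_0,\dots,\mathcal N_{h-2}$. A flow $g\in\mathcal T_k$ is in $\mathcal N_i$ if its ports can be named $u,v$ so that $z_{k,v,0}\ge\beta_{2i+1}$ and $y_{g,u,i}\ge\beta_{2i+2}$.
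> 4. Admit $\mathcal U$ at clock time $T$. For $j=1,\dots,h-1$, admit $\mathcal N_{h-1-j}$ at clock time $T(1+j/h)$. Only the first admission of a flow counts.
>
> *Starting flows.* Whenever an admitted, unstarted flow has both ports free, start one such flow.
>
> *Pausing.* A flow $f$ admitted in round $T$ holds its ports for $\tilde S_f=\min\{S_f,AT\}$ clock units. If it is still running after $AT$ clock units, pause the clock and start nothing until it ends.

Real time runs at least as fast as the clock. A flow has therefore really ended when it gives up its ports, and all co-flows with $r_k\le T$ have arrived by round $T$. Thus RICS is a valid online policy.

We call the times $T(1+j/h)$, $0\le j<h$, *slots*. A slot is *fast* if $j=0$ and *slow* otherwise. For a given slot, $T$, $\sigma$, and $t$ refer to its round. Consecutive slots $s'<s$ satisfy $s-s'\ge s/(2h)$ and $s\le2s'$. Hence
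$$\sum_{\text{slots }s\le x}s\le2hx.\tag{8}$$
Let $a_f$ be the slot at which $f$ is admitted.

## V. Approximation Guarantee for RICS

**Theorem 1.** *For independent, explicitly given size distributions, RICS is a polynomial-time online policy with ratio*
$$\tilde O\big(\min\{\sqrt m,\ 1+(m\Delta)^{1/3}\}\big).$$

We first compare the relaxation with an arbitrary policy. We then bound the work admitted at each slot and the delay of a single flow. Finally we bound the maximum over a co-flow.

### A. Validity of the relaxation

**Lemma 1.** *Fix any policy for the whole instance. For every $t$ and every set of co-flows, $\mathrm{LP}(t)$ has a feasible solution with $c_k=\min\{\mathbb EC_k,2mt\}$.*

*Proof.* For nonempty $Q\subseteq\mathcal T_k$, put $C_Q=\max_{g\in Q}C_g$. Let $\mathrm{Pre}(Q)$ consist of $Q$ and all flows that start before some member of $Q$ with which they share a port. We claim that, for every $x>0$,
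$$\mathbb E\Big[\mathbf 1\{C_Q\le x\}\sum_{f\in\mathrm{Pre}(Q)}\phi_f(x)\Big]\le\mathbb EC_k.\tag{9}$$

Let $J_f$ indicate that $f\in\mathrm{Pre}(Q)$ and that all members of $\mathrm{Pre}(Q)$ started before $f$ have size at most $x$. By (NA), $J_f$ is independent of $S_f$. Every $f\in\mathrm{Pre}(Q)$ has $S_f\le C_Q$, and at most one flow has both $J_f=1$ and $S_f>x$. Thus
$$\mathbb E\sum_fJ_f\phi_f(x)=\mathbb E\sum_fJ_f(S_f-x)^+\le\mathbb EC_k.$$
If $C_Q\le x$, then $J_f=1$ throughout $\mathrm{Pre}(Q)$. This proves (9).

Give $y$ and $z$ the probabilities described in Section IV-A. Constraints (1) and (2) are immediate.

For (3), the values $\min\{S_f,t\}$ of the flows started at $v$ by time $t$ sum to at most $2t$. Take expectations, use (NA), and note that $y_f$ is at most the probability that $f$ starts by $t$.

For (4), consider in each outcome the last flow at $v$ for which the event defining $y_{f,v,i}$ holds. Its condition bounds the total risk of all such flows by $2^{-i}t$.

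If $c_k=2mt$, the left sides of (5), (6), and (7) are at most $0$, $m$, and $2mt$, the last by (4). These constraints then hold. So suppose that $c_k=\mathbb EC_k$.

*Constraint (5).* By Markov's inequality, the term for $v$ is at most the probability that $C_k\le t$ while the event defining $z_{k,v,i}$ fails. In that case the members of $\mathrm{Pre}(\mathcal T_k)$ at $v$ have total risk more than $2^{-i}t$. Sum over $v$ and apply (9) with $x=t$. Each flow is counted at most twice.

*Constraint (6).* Put $Q=\mathcal T_{k,v}$. The term for $g=\{u,v\}$ is at most the probability that $C_Q\le t$ and the members of $\mathrm{Pre}(Q)$ at $u$ have total risk more than $2^{-i}t$. The ports $u$ are distinct, and are all sources or all sinks. No flow is counted twice, and (9) applies.

*Constraint (7).* Suppose the event defining $y_{f,v,0}$ holds and the event defining $z_{k,v,0}$ fails. Then not all of $\mathcal T_{k,v}$ starts before $f$, so $f\in\mathrm{Pre}(\mathcal T_k)$. By Markov's inequality, the positive part in (7) is at most $\Pr[f\in\mathrm{Pre}(\mathcal T_k),\,C_k\le x]$. Apply (9), again counting each flow at most twice. ∎

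We now assign each co-flow a target time. Let $\tau_k$ be $T_0+r_k$ plus the sum of $(c_k-t'/m)^+$ over all programs $\mathrm{LP}(t')$ solved by RICS that contain $k$. Let $\theta_k$ be the least power of two that is at least $32h\tau_k$.

**Lemma 2.** *The following hold.*

1. $\sum_kw_k\theta_k\lesssim\mathrm{OPT}$.
2. *In both programs of every round $r_k\le T\le\Lambda A\theta_k$, we have $c_k\le\theta_k/(16h)$.*
3. *All flows of $k$ are admitted by the end of round $\Lambda A\theta_k$.*

*Proof.* Under any policy, $T_0+r_k\le3\mathbb EC_k$. Each scale is used at most twice. For every $C>0$, summing over powers of two gives
$$\sum_{t'}\big(\min\{C,2mt'\}-t'/m\big)^+=O(C\log m).$$
Part 1 follows from Lemma 1 and the optimality of each solution.

The scales in part 2 are at most $A\theta_k\le m\tau_k$. Hence $c_k\le\tau_k+t'/m\le2\tau_k\le\theta_k/(16h)$.

In round $\Lambda A\theta_k$ we have $t=\theta_k$. Constraint (5) gives $z_{k,v,0}\ge1-3c_k/t\ge\beta_1$ for every $v\in\mathcal P_k$. By (2), $\mathcal T_k\subseteq\mathcal N_0$. ∎

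In particular, polynomially many rounds admit all flows, so RICS runs in polynomial time.

### B. The work admitted at a slot

Every $f\in\mathcal N_i$ has $y_{f,v,0}\ge\beta_{2i+2}\ge1/2$ at both of its ports. Constraints (2)–(4) therefore give, in every round and for every port $v$,
$$\sum_{f\in\bigcup_i\mathcal N_i,\ f\ni v}\mathbb ES_f\le6t,\qquad\sum_{f\in\mathcal N_i}\phi_f(t)\le4m2^{-i}t.\tag{10}$$
In the same way,
$$\sum_{f\in\mathcal U,\ f\ni v}\mathbb E\min\{S_f,\sigma\}\le4\sigma,\qquad\sum_{f\in\mathcal U}\phi_f(\sigma)\le4\sigma.\tag{11}$$
For the second bound in each line, charge a flow to a port whose $y$ variable qualified it, and sum (4) over the $2m$ ports.

We also need a tail bound. If $X_j\ge0$ are independent and $\sum_j\mathbb E\min\{X_j,x\}\le12x$, then
$$\mathbb E\Big(\sum_jX_j-hx\Big)^+\le\sum_j\mathbb E(X_j-x)^++xm^{-4}.\tag{12}$$
Indeed, $Z=\sum_j\min\{X_j/x,1\}$ satisfies $\mathbb Ee^Z\le e^{2\mathbb EZ}\le e^{24}$, and $(Z-h)^+\le e^{Z-h}$.

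Let $W_{v,s}$ be the sum of $S_f$ over flows $f\ni v$ with $a_f=s$. Define the expected excess
$$e_{v,s}=\mathbb E(W_{v,s}-h\sigma)^+.$$

**Lemma 3.** *At a fast slot, $\sum_ve_{v,s}\le9s/\Lambda$. At a slow slot, $e_{v,s}\le As/m$ for every $v$. In both cases $e_{v,s}\le9s/\Lambda$ and $\sum_ve_{v,s}\le2As$.*

*Proof.* For a fast slot, combine (11) with (12) at $x=\sigma$.

For a slow slot, $\mathbb EW_{v,s}\le6t$ by (10). This suffices when $A=\sqrt m$. Otherwise $A^3\ge m\Delta$, and $\operatorname{Var}W_{v,s}\le36\Delta t^2$. Use $(z-a)^+\le z^2/(4a)$ with $z=W_{v,s}-\mathbb EW_{v,s}$ and $a=h\sigma-\mathbb EW_{v,s}\ge9\sigma$. This gives
$$e_{v,s}\le\Delta t^2/\sigma=\Delta\sigma/A^2\le As/m.$$
The last sentence of the lemma follows from $1\le A\le m/\Lambda$. ∎

For the rest of this section, fix a co-flow $k$ and write $\theta=\theta_k$. Sums over $g$ range over $\mathcal T_k$. A port $v$ is *open* at slot $s$ if some $g\in\mathcal T_{k,v}$ has $a_g\ge s$. The fast slots keep the number of open ports small.

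**Lemma 4.** *At most $32\Lambda m\theta/s$ ports are open at slot $s$.*

*Proof.* This is trivial if $s<4\Lambda\theta$, and no port is open after round $\Lambda A\theta$. In the remaining case, round $T/2$ includes $k$, and its fast scale is $\sigma'=T/(2\Lambda)\ge\theta$. In that program $c_k/\sigma'\le1/4$, and each open port has $z_{k,v,\log m}<1/2$. By (5), there are at most $8mc_k/\sigma'\le32\Lambda m\theta/s$ such ports. ∎

The next lemma explains the order of the levels. Put $d_{v,s}=\mathbb E(W_{v,s}-h\theta)^+$.

**Lemma 5.** *For a slow slot $s$ in a round $T\ge r_k$,*
$$\sum_{g:\,a_g\ge s}\ \sum_{v\in g}d_{v,s}\le10m\theta.$$
*If also $t<r_k$, then $\sum_{v\in\mathcal P_k}d_{v,s}\le2\theta$.*

*Proof.* We may assume that $t\le\theta$. Otherwise the first sum is empty and $t>r_k$. Let $\mathcal N_i$ be the level of $s$, and put
$$\Phi_v=\sum_{f\in\mathcal N_i,\ f\ni v}\phi_f(\theta).$$
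By (10) and (12), $d_{v,s}\le\Phi_v+\theta m^{-4}$ and $\sum_v\Phi_v\le8m2^{-i}t$.

Let $V=\{v\in\mathcal P_k:z_{k,v,0}<\beta_{2i+3}\}$ and $x=\min\{\theta,m^2t\}$. Lemma 2 and (1) give $c_k/x\le1/(8h)$. If $v\in V$ and $f\in\mathcal N_i$ uses $v$, then $y_{f,v,0}-z_{k,v,0}\ge1/(4h)$. Since $\phi_f(\theta)\le\phi_f(x)$, constraint (7) yields
$$\sum_{v\in V}\Phi_v\le16hc_k\le\theta.$$
If $t<r_k$, then $V=\mathcal P_k$ by (1) and (2). This proves the second assertion.

Now let $v\in\mathcal P_k\setminus V$. We claim that at most $2^i\theta/t$ flows $g=\{u,v\}$ of $k$ have $a_g\ge s$. For $i=h-2$ this holds because $2^i\ge m$. Otherwise such a flow is not in $\mathcal N_{i+1}$, which was admitted at the previous slot. Thus $y_{g,u,i+1}<\beta_{2i+4}$, while $z_{k,v,0}\ge\beta_{2i+3}$. By (6), there are at most $4h\cdot2^{i+1}c_k/t\le2^i\theta/t$ such flows. Therefore
$$\sum_{g:\,a_g\ge s}\ \sum_{v\in g}\Phi_v\le m\theta+\frac{2^i\theta}{t}\cdot8m2^{-i}t=9m\theta.$$
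Adding the error terms $\theta m^{-4}$ completes the proof. ∎

### C. The delay of a single flow

Define $\tilde W_{v,s}$ like $W_{v,s}$, using the clock sizes $\tilde S_f$. Put
$$Y_{v,s}=(\tilde W_{v,s}-h\sigma)^+,\qquad Y_{g,s}=\sum_{v\in g}Y_{v,s}.$$
Then $\mathbb EY_{v,s}\le e_{v,s}$. Variables belonging to different slots are independent, because admission times are deterministic.

Let $B_g$ be the first slot $s>a_g$ such that $\sum_{s'<s}Y_{g,s'}<s/(4h)$. This is a bounded random variable. The event $B_g>s$ depends only on flows admitted before $s$ at the ports of $g$. For $b\ge a_g$, define
$$X_g(b)=\sum_{s\le b}Y_{g,s}\mathbf 1\{B_g>s\},\qquad L_g(b)=\sum_{s>b}s\Pr[B_g>s].$$

**Lemma 6.** *Flow $g$ gives up its ports before clock time $B_g$. Moreover, for $b\ge a_g$ and $0\le x\le b/(8h)$,*
$$L_g(b)\le32h^2\,\mathbb E(X_g(b)-x)^+.$$

*Proof.* By (8), the total clock size admitted at the ports of $g$ before $B_g$ is less than
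$$\frac{B_g}{4h}+\sum_{s<B_g}\frac{2hs}{\Lambda}\le\frac{B_g}{2h}\le B_g-a_g.$$
From $a_g$ until $g$ gives up its ports, at least one of them is held. This proves the first statement.

Let $X'=\sum_{s>b}Y_{g,s}\mathbf 1\{B_g>s\}$. If $B_g>s>b$, the definition of $B_g$ gives $(X_g(b)-x)^++X'\ge s/(8h)$. By (8),
$$L_g(b)\le16h^2\big(\mathbb E(X_g(b)-x)^++\mathbb EX'\big).$$
Independence and Lemma 3 give $\mathbb EX'\le(18/\Lambda)L_g(b)$. Since $16h^2\cdot18/\Lambda\le1/2$, the result follows. ∎

Put
$$R=\max\{\Lambda^2\theta,\ \Lambda Ar_k/2\},\qquad b_g=\max\{a_g,R\}.$$
Then $b_g\le m\theta$. Call a slot *tiny* if $s<\theta/m^2$. At most $h^2$ slots lie in $[\theta/m^2,m\theta]$, so summing a bound over them costs only a polylogarithmic factor.

**Lemma 7.** $\sum_gL_g(b_g)\lesssim m\theta$.

*Proof.* Call a slot *early* if it is slow, not tiny, and in a round $T<\Lambda\theta$. Write $X_g(b_g)=F_g+G_g+D_g$, where

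- $G_g$ collects the early slots $s\le a_g$;
- $F_g$ collects the other slots $s\le a_g$;
- $D_g$ collects the slots $a_g<s\le R$.

By Lemma 3 and (8), tiny slots contribute at most $2h\theta/m^2$ in expectation for each $g$.

*The term $F_g$.* Consider a fast slot $s$. The flows $g\in\mathcal T_{k,v}$ with $a_g\ge s$ lead to distinct open ports. By Lemmas 3 and 4, this slot contributes at most $(9s/\Lambda)(32\Lambda m\theta/s)=O(m\theta)$ to $\sum_g\mathbb EF_g$.

A slow slot with $T\ge\Lambda\theta$ has $T\ge r_k$ and $\sigma\ge\theta$, so $e_{v,s}\le d_{v,s}$. It contributes at most $10m\theta$ by Lemma 5. Hence
$$\sum_g\mathbb EF_g\lesssim m\theta.\tag{13}$$

*The term $G_g$.* Lemma 3 and (8) give
$$\mathbb EG_g\lesssim A\theta/m.\tag{14}$$
We need a stronger bound on its tail. For early slots in rounds $T\ge r_k$, use $Y_{v,s}\le h\theta+(W_{v,s}-h\theta)^+$. The constant terms total at most $2h^3\theta$ for each $g$. Lemma 5 bounds the expected sum of the other terms, over all $g$, by $\tilde O(m\theta)$.

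If there are rounds $T<r_k$, let $H_v$ be the total clock size admitted at $v$ in their slow slots. Each of these clock sizes is at most $Ar_k$. This is the reason for pausing the clock. By (10), $\mathbb EH_v\le12Ar_k$, so (12) gives
$$\mathbb E(H_v-hAr_k)^+\le Ar_km^{-4}\le\theta m^{-3}.$$
Since $2h^3\theta+2hAr_k\le R/(8h)$, we obtain
$$\sum_g\mathbb E\big(G_g-R/(8h)\big)^+\lesssim m\theta.\tag{15}$$

*The term $D_g$.* Let $\nu_v$ be the maximum of $e_{v,s}/s$ over non-tiny slots $s\le R$. Lemma 3 gives $\nu_v\le1$ and $\sum_v\nu_v\le2A+9h^2/\Lambda\le3A$. Let $g=\{u,v\}$. Use independence, then Lemma 6 with $b=a_g$ and $x=0$, and then (14):
$$\mathbb ED_g\le\frac{2h\theta}{m^2}+(\nu_u+\nu_v)L_g(a_g)\lesssim\frac{\theta}{m^2}+\mathbb EF_g+(\nu_u+\nu_v)\frac{A\theta}{m}.$$
Each port belongs to at most $m$ flows of $k$, and $A^2\le m$. With (13), this yields
$$\sum_g\mathbb ED_g\lesssim m\theta+A^2\theta\lesssim m\theta.\tag{16}$$

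Apply Lemma 6 with $b=b_g$ and $x=R/(8h)$, and add (13), (15), and (16). ∎

### D. Approximation result

*Proof of Theorem 1.* Let $B=\max_gB_g$. Let $I_{v,s}$ indicate that some flow $g$ of $k$ at port $v$ has $B_g>s$. Define
$$M=\sum_{v,s}e_{v,s}\Pr[I_{v,s}=1]=M_{\rm fast}+M_{\rm slow},$$
where the two parts correspond to the two kinds of slot. Lemma 3 and (8) give $M_{\rm fast}\le(18h/\Lambda)\,\mathbb EB$.

We show that $M_{\rm slow}\lesssim A\theta$ by considering three ranges of slow slots.

- If $s\le\Lambda^2\theta$, use $\sum_ve_{v,s}\le2As$ and (8).
- If $\Lambda^2\theta<s\le R$, then $T\ge r_k$, $\sigma\ge\theta$, and $t<r_k$. By Lemma 5, the slot contributes at most $2\theta$.
- If $s>R$ and $I_{v,s}=1$, then either $v$ is open, or some $g\ni v$ has $b_g<s<B_g$. Open ports exist only for $s\le m\theta$. By Lemmas 3 and 4, they contribute at most $32\Lambda A\theta$ per slot. The other case contributes at most $(2A/m)\sum_gL_g(b_g)\lesssim A\theta$ in total, by Lemma 7.

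Let $Z=\sum_{v,s}Y_{v,s}I_{v,s}$. Since $I_{v,s}$ depends only on earlier slots, $\mathbb EZ\le M$. Choose $g$ with $B_g=B$, and let $s$ be the slot just before $B$. Either $s=a_g<2\Lambda A\theta$, or $s>a_g$ and $s\le4h\sum_{s'<s}Y_{g,s'}\le4hZ$. As $B\le2s$,
$$\mathbb EB\le4\Lambda A\theta+8hM_{\rm slow}+\frac{144h^2}{\Lambda}\,\mathbb EB.$$
The last coefficient is below $1/2$. Hence $\mathbb EB\lesssim A\theta$ and $M\lesssim A\theta$.

It remains to count the pauses. Let $T_f$ be the round in which $f$ is admitted. This flow pauses the clock for at most $O_f=(S_f-AT_f)^+$, at a clock time of at least $AT_f$. By Lemma 6,
$$C_k\le B+\sum_fO_f\,\mathbf 1\{B>AT_f\}.$$

Let $f=\{u,v\}$ and $s=a_f$. If $I_{u,s}=I_{v,s}=0$, then $B_g\le s$ for every flow $g$ of $k$ at $u$ or $v$, and no other $B_g$ involves $S_f$. So the event $\{B>AT_f,\ I_{u,s}=I_{v,s}=0\}$ is independent of $S_f$, as are $I_{u,s}$ and $I_{v,s}$. It follows that
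$$\mathbb E\big[O_f\mathbf 1\{B>AT_f\}\big]\le\mathbb EO_f\,\big(\Pr[B>AT_f]+\mathbb EI_{u,s}+\mathbb EI_{v,s}\big).$$

Since $AT\ge h\sigma$, the values $\mathbb EO_f$ of the flows admitted at port $v$ in slot $s$ sum to at most $e_{v,s}$. Lemma 3 and (8) now give
$$\mathbb EC_k\le\mathbb EB+M+\sum_s2As\Pr[B>As/2]\le(1+8h)\,\mathbb EB+M\lesssim A\theta_k.$$
Multiplying by $w_k$, summing, and applying Lemma 2 proves the theorem. ∎

**Remark 1.** Offline, the theorem also permits a separate release time $r_f$ for each flow, as in [1]. Set every $r_k$ to zero, impose $y_f=0$ in $\mathrm{LP}(t)$ when $r_f>t$, and define $T_0$ using $\min_k\max_{f\in\mathcal T_k}\max\{r_f,\mathbb ES_f\}$. No flow is then admitted before its release, and the analysis is unchanged.

## VI. Lower Bounds

### A. Online policies

**Theorem 2.** *On instances with squared coefficients of variation at most $\Delta$, every online policy has ratio at least $\frac1{14}(m\min\{m,\Delta\})^{1/4}$. This holds for randomized policies with unlimited computation.*

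*Proof.* Put $\Delta'=\min\{m,\Delta\}$. We may assume that $m\Delta'\ge1$. Let $L=\lfloor2\sqrt{m\Delta'}\rfloor$, and suppose that the policy has ratio $\gamma\ge1$.

The first instance has $m$ single-flow co-flows on disjoint pairs of ports. Each has weight $1/m$ and release time zero. Its size is $1+L$ (*long*) with probability $1/(4m)$, and $1$ otherwise. The mean lies in $[1,3/2]$, and the variance is at most $\Delta$. Thus $\mathrm{OPT}\le3/2$. By Markov's inequality, the policy starts at least $m/2$ flows in expectation before time $r=\lceil3\gamma\rceil$.

Let $J_f$ indicate that $f$ starts before $r$ and that no flow started before $f$ is long. The probability that any flow is long is at most $1/4$, so $\sum_f\mathbb EJ_f\ge m/4$. By (NA), a long flow starts before $r$ with probability $\sum_f\mathbb EJ_f/(4m)\ge1/16$.

The second instance adds a co-flow of weight one, released at $r$, with a unit flow on each of the same $m$ pairs. The policy behaves identically before $r$, so it pays at least $L/16$. Idling until $r$ and serving the new co-flow first costs at most $2r+4\le12\gamma$. Hence $12\gamma^2\ge L/16\ge\sqrt{m\Delta'}/16$, which gives the bound. ∎

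### B. Offline policies

An instance of $\mathrm{MMSA}_3$, the depth-three minimum monotone satisfying assignment problem, is a formula $\Psi$ that is an AND of clauses. Each clause is an OR of terms, and each term is an AND of one or more unnegated variables. Let $\mathrm{opt}(\Psi)$ be the least number of true variables that satisfies $\Psi$.

**Proposition 1** (Dinur and Safra [19]; see also [20]). *For every fixed $\varepsilon>0$, it is NP-hard to approximate $\mathrm{opt}(\Psi)$ within $2^{\log^{1-\varepsilon}|\Psi|}$.*

**Theorem 3.** *For every fixed $\varepsilon>0$, it is NP-hard to approximate OPT within $2^{\log^{1-\varepsilon}m}$, even with zero release times, two-point distributions, and $\Delta\le m^{-1/10}$. No polynomial-time policy achieves this ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Repeat terms so that every clause has an even number of them. We first build a gadget. A clause with $q$ terms becomes a directed ring of $3q$ ports, alternately sources and sinks. Each term receives three consecutive links of the ring:

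- the first carries one flow of *type 3* for each variable of the term;
- the second carries one flow of *type 2*;
- the third carries one flow of *type 1*.

The *successors* of a flow are the flows on the next link. Let $n$ be the number of flows in the gadget, and put $\lambda=100n^3$. A successor of a type-$p$ flow has size $\lambda^p$ (*long*) with probability $\lambda^{-3p}$, and size one otherwise.

Put $K_p=4n\lambda^{3p}$, and take $K_3$ disjoint copies of the gadget. There are two kinds of co-flow.

- For each variable, all its flows in all copies form one co-flow of type 3 and weight $\lambda^{-3}$.
- For each gadget flow of type $p\in\{1,2\}$, split its copies into blocks of size $K_p$. Each block is a *connector* co-flow of type $p$ and weight $8n\lambda^{-p}K_p/K_3$.

Writing $p(k)$ for the type of $k$, we have $\sum_kw_k\lambda^{p(k)}\le8n^2$. The instance has polynomial size, $m\le nK_3\le\lambda^{10}$, and $\Delta\le1/\lambda\le m^{-1/10}$. We prove that
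$$\tfrac12\,\mathrm{opt}(\Psi)\le\mathrm{OPT}\le3\,\mathrm{opt}(\Psi).\tag{17}$$

*Upper bound.* Fix an optimal assignment, and choose a satisfied term in each clause. List the flows of each ring in ring order, ending with the type-3 flows of the chosen term. Admit the $j$-th flow of each list at time $j-1$, and start admitted flows greedily.

Call two flows neighbors if they share a port. A long flow lasts beyond time $n$. By induction along the list, each flow starts on admission unless an earlier-listed neighbor is long. Also, $C_g$ is at most $2n$ plus the long sizes among $g$ and the neighbors that start before it. The co-flow of a true variable thus ends by $2n+n\lambda^2+\lambda^3\le2\lambda^3$, and costs at most two.

Let $k$ be any other co-flow, of type $p$. It has at most $nK_p$ flows $g$. We bound the long sizes among $g$ and its neighbors in three groups.

- Sizes below $\lambda^p$ add at most $n\lambda^{p-1}$ to any $C_g$.
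- Sizes above $\lambda^p$ add at most $n\lambda^{-2p-2}$ in expectation for each $g$.
- Size $\lambda^p$ occurs only for successors of $g$, which are later in the list. They precede $g$ only if an earlier-listed neighbor is long. That event has probability at most $n\lambda^{-3}$ and is independent of their sizes.

Summing the last two contributions over $g$ gives
$$\mathbb EC_k\le2n+n\lambda^{p-1}+nK_p\big(n\lambda^{-2p-2}+n^2\lambda^{-2p-3}\big)\le4n\lambda^{p-1}.$$
These co-flows cost at most $32n^3/\lambda<1$ in total, which proves the upper bound.

*Lower bound.* Fix any policy. A flow *overtakes* $k$ if it is a successor of some $g\in\mathcal T_k$ and starts before $g$. Mark a type-$p$ co-flow if at least $\lambda^{3p}$ flows overtake it.

Let $\pi_k$ be the probability that a long flow overtakes $k$. Then $\mathbb EC_k\ge\lambda^p\pi_k$. Count the overtaking flows in starting order, stopping after the first long one. By (NA), the expected count is $\lambda^{3p}\pi_k$. So the probability that $k$ is marked with no long overtaking flow is at most $\pi_k$, and $\Pr[k\text{ is marked}]\le2\pi_k$. Consequently
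$$Z=\sum_{k\text{ marked}}w_k\lambda^{p(k)}$$
has expectation at most twice the cost of the policy.

Suppose that $Z\le n$. Marked connectors then meet at most $K_3/8$ copies of the gadget. An unmarked type-$p$ co-flow is overtaken in fewer than $K_p/(4n)$ copies, and this accounts for at most $K_3/4$ copies in total. So in some copy only the co-flows of marked variables are overtaken.

If the marked variables failed a clause, every term of that clause would contain an unmarked variable. In this copy, the flows of these variables and the connector flows would form a cycle in which each flow starts before the next. This is impossible. The marked variables therefore satisfy $\Psi$, and there are at most $Z$ of them.

If $Z>n$, setting all variables to true gives a solution of size at most $Z$. Thus $Z\ge\mathrm{opt}(\Psi)$ in every outcome, which proves (17).

Proposition 1, applied with a smaller $\varepsilon$, gives the NP-hardness. Finally, simulating a polynomial-time policy of ratio $\gamma$ produces a satisfying assignment of expected size at most $6\gamma\,\mathrm{opt}(\Psi)$. This gives the second statement. ∎

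## VII. Conclusions

For independent flow sizes with no variance bound, online non-preemptive co-flow scheduling has competitive ratio $\tilde\Theta(\sqrt m)$, and a polynomial-time policy attains it. Offline, a polylogarithmic ratio in polynomial time would imply $\mathrm{NP}\subseteq\mathrm{BPP}$, even when the coefficients of variation tend to zero.

Two gaps remain. The best offline ratio in polynomial time lies between $2^{\log^{1-\varepsilon}m}$, under the same assumption, and $\tilde O(\sqrt m)$. For constant $\Delta>0$, the online ratio lies between $\Omega(m^{1/4})$ and $\tilde O(m^{1/3})$.
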